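# Fisher information, classes, and leakage: How complex can a small sub-model be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers based on normalised maximum likelihood (NML) can be built from a small ball of parameters. Their guarantees depend on the maximal leakage of this ball, which is also its stochastic complexity. We determine how large this quantity can be for a model with $d$ parameters, $K$ classes and bounded Fisher information. For one label, the worst-case exponentiated leakage grows as $\ln K$ when $d=2$ and as $K^{1-2/d}$ when $d\ge3$. For exponential families, it grows with $K$ exactly when $d\ge6$. For $m\ge d/2$ labels, the worst-case leakage is
$$\frac d2\ln m+\frac{\lfloor (d-1)^2/4\rfloor}{d}\,\ln K+O_d(\ln\ln K),$$
uniformly in $m$. The second term is the price of making Rissanen's formula uniform over models.

## I. Introduction

Fisher information measures how quickly a distribution changes with its parameters, while stochastic complexity measures the cost of compressing data without knowing them [1]. Rissanen's formula links the two: for a fixed regular model with $d$ parameters, the stochastic complexity of $m$ samples is $\frac d2\ln\frac m{2\pi}+\ln\int\sqrt{\det I}+o(1)$ [2], [3]. This limit gives no guarantee for a few samples, or for an alphabet that is large compared with the sample.

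Both situations arise in classification. Rosas, Mediano and Gastpar [4], using a construction also considered by Fogel and Feder [5], classify with the NML distribution of a sub-model selected by the training data. They bound its excess error by means of the stochastic complexity of a *single* label, which they identify with maximal leakage [6]. They then bound the leakage by the Fisher information, at a cost linear in the number $K$ of classes. This raises the question of whether the number of classes should appear at all and, if so, in what form.

Earlier results suggest that it might not. For one parameter, the argument of Górecki et al. [7] bounds the leakage by $\ln(1+\frac12\int\sqrt I)$ on every alphabet. In any dimension, Fisher information controls Shannon's mutual information under log-concave priors, again on every alphabet [8]. On the other hand, Grünwald and Harremoës [9] remark that multi-parameter exponential families can have finite average redundancy and infinite worst-case regret. The general finite-sample bounds do not settle the matter. That of Cesa-Bianchi and Lugosi [10] needs uniform control of log-likelihood ratios. That of Jia, Polyanskiy and Rakhlin [11] applies to much broader classes than ours, but hides logarithmic factors in $m$ and $K$, which are as large as the quantity in question.

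Here we answer the question with matching upper and lower bounds. We find the largest leakage through one label, with constants independent of all parameters (Theorem 1), and solve the same problem for exponential families (Proposition 1). Our main result treats any number of labels, and identifies the exact coefficients of both $\ln m$ and $\ln K$ (Theorem 2).

Section II sets up the problem, Section III presents the results, and Section IV concludes. Complete proofs are in the Appendices.

## II. Preliminaries

### A. Scenario

Consider a model $p_\theta(y|x)$ for a label $y\in\{1,\dots,K\}$, strictly positive and continuously differentiable in $\theta\in\mathbb R^d$. Its Fisher matrix is
$$I(\theta|x)=\sum_y p_\theta(y|x)\,\nabla\ln p_\theta(y|x)\,\nabla\ln p_\theta(y|x)^{\mathsf T}.$$
As in [4], the training data select a ball of parameters of radius $\rho$. Suppose that the eigenvalues of $I(\theta|x)$ are at most $\sigma$ on this ball, and call $r=\rho\sqrt\sigma$ the *Fisher radius*.

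We rescale the ball to the closed unit ball $B\subset\mathbb R^d$ and drop $x$ from the notation. Each input then gives a member of the class $\mathcal F(d,K,r)$ of positive $C^1$ families $(p_\theta)_{\theta\in B}$ with $I(\theta)\preceq r^2\,\mathrm{Id}$ on $B$. All norms are Euclidean, $a_+=\max\{a,0\}$, and $\ln_+a=(\ln a)_+$.

### B. Leakage and stochastic complexity

A batch of $m$ inputs gives families $p^1,\dots,p^m\in\mathcal F(d,K,r)$, with labels that are independent given $\theta$. Define
$$Z=\sum_{y_1,\dots,y_m}\ \max_{\theta\in B}\ \prod_{i=1}^m p^i_\theta(y_i),\qquad \mathcal L=\ln Z.$$
Then $\mathcal L$ is the minimax coding regret of the sub-model [1]. It is also the maximal leakage to the labels from a parameter with full support on $B$ [6]. We study
$$\mathcal L_m^*(d,K,r)=\sup_{p^1,\dots,p^m\in\mathcal F(d,K,r)}\mathcal L .$$
For $m=1$, the bound in [4] reads $Z\le1+2Kr$, and [7] gives $Z\le 1+r$ when $d=1$.

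### C. Fisher information as a Lipschitz condition

Write $\psi(\theta)=(\sqrt{p_\theta(y)})_y$, which is a unit vector. Call a family *admissible* if
$$\|\psi(\theta)-\psi(\theta')\|\le\tfrac r2\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in B.\tag{1}$$
Admissible families need not be positive or differentiable.

**Lemma 1.** *Every family in $\mathcal F(d,K,r)$ is admissible, and every admissible family is a uniform limit of $C^\infty$ families in $\mathcal F(d,K,r)$. Hence $\mathcal L_m^*$ is also the supremum over admissible families.*

*Proof.* Since $I=4\sum_y\nabla\psi_y\nabla\psi_y^{\mathsf T}$ and $B$ is convex, (1) is equivalent to the Fisher bound for positive $C^1$ families. Extend an admissible family to $\mathbb R^d$ by composing it with the nearest-point projection onto $B$. Convolve $p_\theta$ in $\theta$ with a narrow smooth probability density, and mix in a small multiple of the uniform distribution. These operations preserve (1), because $(p,q)\mapsto\|\sqrt p-\sqrt q\|^2$ is jointly convex. Finally, $Z$ is continuous under uniform limits. ∎

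## III. The largest leakage allowed by the Fisher information

### A. Leakage through a single label

Our first result shows that the number of classes matters as soon as there are two parameters.

**Theorem 1.** *For $d\ge2$, $K\ge2$ and $r>0$, let*
$$\Gamma=\begin{cases}\sqrt{1+\ln_+\big(K/\max\{1,r^2\}\big)}&\text{if }d=2,\\[2pt] K^{1/2-1/d}&\text{if }d\ge3.\end{cases}$$
*There is an absolute constant $c>0$ such that*
$$c\min\{\sqrt K,r\Gamma\}\ \le\ e^{\mathcal L_1^*/2}-1\ \le\ 24\min\{\sqrt K,r\Gamma\}.$$

*Proof.* The quantity $\sqrt Z$ is the norm of the vector $(\max_\theta\psi_y(\theta))_y$. We follow the maximiser of each coordinate down to scale $K^{-1/d}$, below which the coordinates can be bounded separately. For the lower bound, each class is made more likely near its own point of $B$. The details are in Appendix A. ∎

For $d\ge3$ and $r\le K^{1/d}$, the largest value of $Z-1$ is therefore of order
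$$rK^{1/2-1/d}+r^2K^{1-2/d}.$$
The threshold $d=2$ is where square-integrable gradients cease to imply boundedness. The upper bound for $d\ge3$ is a truncated form of Kolmogorov's chaining under second-moment conditions (see [12]). The planar case adapts logarithmic estimates of Brezis–Gallouet type [13] and Moser's test functions [14].

### B. Exponential families

One may suspect that growth with $K$ requires artificial models. Consider then the softmax families $p_\theta(y)\propto w_y e^{\theta\cdot T_y}$, with $w_y>0$ and $T_y\in\mathbb R^d$. Let $Z^*_{\exp}$ be the supremum of $Z$ over such families in $\mathcal F(d,K,r)$, for one label.

**Proposition 1.** *For $d\ge2$, $K\ge2$ and $0<r\le1$, the ratio of $Z^*_{\exp}-1$ to*
$$r+r^2K^{(d-5)_+/(d-1)}$$
*lies between two positive constants that depend only on $d$.*

*Proof.* See Appendix B. ∎

Thus Fisher information controls the leakage of softmax families, independently of the alphabet, precisely up to five parameters. From six parameters on, many rare classes can each peak on their own small cap of the boundary of $B$.

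### C. Leakage through many labels

We now turn to the main result.

**Theorem 2.** *Let $d\ge1$, $K\ge2d+1$, $m\ge1$ and $0<r\le1$. Put $t=\min\{1,mr^2\}$ and*
$$\Phi=\frac d2\ln_+(mr^2)+\sum_{j=1}^m\ln_+\big(tK^{1-2j/d}\big).$$
*There is a constant $C_d$, depending only on $d$, such that*
$$\Phi-C_d\ \le\ \mathcal L_m^*(d,K,r)\ \le\ \Phi+C_d\ln\ln K .$$
*The lower bound already holds for identically distributed labels.*

*Proof.* For the upper bound, we approximate $\theta$ on finer and finer grids. Labels whose probabilities change gently at every step contribute the first term of $\Phi$. The others are rare, and a counting argument shows that they contribute the second. For the lower bound, we build a model in which rare classes reveal successive digits of $\theta$. The two parts are proved in Appendices C and D. ∎

To interpret $\Phi$, take $r=1$. Ordinary labels locate $\theta$ to within $m^{-1/2}$. A rare label can then name one of about $K$ sub-cells, which multiplies $Z$ by $K$ and shrinks the cell by a factor $K^{-1/d}$. The Fisher bound limits the probability of seeing the $j$-th such label to about $K^{-2j/d}$. The $j$-th refinement therefore pays off exactly when $j<d/2$.

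**Corollary 1** (Uniform stochastic complexity). *In the setting of Theorem 2, if $mr^2\ge1$ and $m\ge d/2$, then*
$$\mathcal L_m^*=\frac d2\ln(mr^2)+\frac{\lfloor(d-1)^2/4\rfloor}{d}\ln K+O_d(\ln\ln K).$$

*Proof.* Here $t=1$, and $\sum_j(1-2j/d)_+$ is the maximum of $q(d-1-q)/d$ over integers $q\ge0$. ∎

For $d=1,\dots,6$ the coefficient of $\ln K$ is $0,0,\frac13,\frac12,\frac45,1$. The corollary is compatible with Rissanen's formula, because the extremal model changes with $m$. The order of the error term cannot be reduced in general: for $d=2$ and $m=r=1$ we have $\Phi=0$, whereas Theorem 1 gives $\mathcal L_1^*=\ln\ln K+O(1)$.

### D. Consequences for learning

With $n$ training samples, the balls used in [4, Proposition 1] have radius of order $n^{-1/2}$. At that Fisher radius, the bound $Z\le1+2Kr$ forces the leakage to vanish only when $n/K^2\to\infty$. The exact requirement is much weaker.

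**Corollary 2.** *Fix $d\ge2$, let $r_n=\Theta(n^{-1/2})$, and let $K=K_n\ge2$. Then $\mathcal L_1^*(d,K,r_n)\to0$ if and only if $n/\ln K\to\infty$ (for $d=2$) or $n/K^{1-2/d}\to\infty$ (for $d\ge3$). For softmax families, the corresponding condition is $n/K^{(d-5)_+/(d-1)}\to\infty$.*

*Proof.* By Theorem 1, the leakage vanishes exactly when $r_n\Gamma\to0$. The last statement follows from Proposition 1. ∎

Large leakage need not signal poor classification. Suppose that $B$ contains the true parameter $\theta_0$, and let $y^*$ be its most probable class. The NML rule selects the class $\hat y$ of a pair $(\hat y,\theta')$ that maximises $p_\theta(y)$. Total variation is at most $\|\psi(\theta')-\psi(\theta_0)\|$, so (1) gives
$$p_{\theta_0}(y^*)\le p_{\theta'}(\hat y)\le p_{\theta_0}(\hat y)+r .$$
The excess error is thus at most $r$ for every $K$. By Theorem 1, for each $d\ge2$ there are sub-models whose excess error tends to zero while their leakage diverges.

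## IV. Conclusion

We have determined how much a bound on the Fisher information says about maximal leakage and stochastic complexity. It controls them independently of the alphabet only for one parameter in general, and for up to five parameters in softmax families. For general models and many labels, the alphabet adds about $\frac{d-2}{4}\ln K$ nats to the usual parametric term when $d\ge3$.

The constants in Proposition 1 and Theorem 2 depend on $d$, and we have not determined the coefficient of $\ln\ln K$ in Theorem 2. Both refinements remain open.

## Appendix A: Proof of Theorem 1

In this appendix, $c$ and $C$ are absolute constants. For the upper bounds, let $\theta_y$ maximise $\psi_y$, so that $\sqrt Z=\|(\psi_y(\theta_y))_y\|\le\sqrt K$.

*Upper bound for $d\ge3$.* Let $\mathcal N_0=\{0\}$. For $j\ge1$, let $\mathcal N_j\subset B$ be a $2^{-j}$-net with at most $(3\cdot2^j)^d$ points. Give each point of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $2^{1-j}$. Let $J$ be the largest $j\ge1$ with $(3\cdot2^j)^d\le K$, or $J=0$ if there is none. In either case, $2^{-J}\le6K^{-1/d}$.

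Choose $\theta_y^J\in\mathcal N_J$ within $2^{-J}$ of $\theta_y$, and let $\theta_y^{j-1}$ be the parent of $\theta_y^j$. Grouping the classes by the value of $\theta_y^j$ and using (1),
$$\sum_y\big(\psi_y(\theta_y^j)-\psi_y(\theta_y^{j-1})\big)^2\le|\mathcal N_j|\,r^24^{-j}.$$
Also, $|\psi_y(\theta_y)-\psi_y(\theta_y^J)|\le r2^{-J-1}$ for each $y$. The triangle inequality gives
$$\sqrt Z\le1+r\sum_{j=1}^J2^{-j}(3\cdot2^j)^{d/2}+r2^{-J-1}\sqrt K\le1+4r2^{-J}\sqrt K,$$
since consecutive terms of the sum have ratio at least $\sqrt2$. Hence $\sqrt Z\le1+24r\Gamma$.

*Upper bound for $d=2$.* We may assume $r\le\sqrt K$. Put $a=K^{-1/2}$ and $b=1/\max\{1,r\}$, so that $a\le b\le1$ and $\Gamma^2=1+2\ln(b/a)$. Let $\bar\psi_y(s)$ be the average of $\psi_y$ over the disc $B_{y,s}=(1-s)\theta_y+sB$. This disc lies in $B$ and within $2s$ of $\theta_y$. Differentiating $\bar\psi_y(s)=\pi^{-1}\int_B\psi_y(\theta_y+s(v-\theta_y))\,dv$ gives
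$$|\bar\psi_y'(s)|\le\frac2{\pi s^2}\int_{B_{y,s}}\|\nabla\psi_y\|.$$
Integrating over $s\in[a,b]$,
$$|\bar\psi_y(b)-\bar\psi_y(a)|\le\int_B\|\nabla\psi_y(v)\|\,k(v-\theta_y)\,dv,\qquad k(v)=\frac2\pi\,\frac{\mathbf 1\{\|v\|\le2b\}}{\max\{a,\|v\|/2\}}.$$
Now $\int_{\mathbb R^2}k^2=16\Gamma^2/\pi$ and $\sum_y\int_B\|\nabla\psi_y\|^2\le\pi r^2/2$. By Cauchy–Schwarz, $\|\bar\psi(b)-\bar\psi(a)\|\le\sqrt8\,r\Gamma$.

Jensen's inequality gives $\|\bar\psi(b)\|^2\le(\pi b^2)^{-1}\int_B\sum_y\psi_y^2=b^{-2}$, and (1) gives $|\psi_y(\theta_y)-\bar\psi_y(a)|\le ra$. Therefore
$$\sqrt Z\le b^{-1}+\sqrt8\,r\Gamma+r\le1+5r\Gamma .$$

*Lower bound for $d\ge3$.* Let $k\le K$, let $F:B\to[0,\infty)^k$ be $(r/2)$-Lipschitz, and put $\mathbf e=k^{-1/2}(1,\dots,1)$. Then
$$\psi=(\mathbf e+F)/\|\mathbf e+F\|\tag{2}$$
defines an admissible family. Indeed, $\|\mathbf e+F\|\ge1$, so the normalisation is the nearest-point projection onto the unit ball, which is 1-Lipschitz.

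Take $k=K$ and $\delta=K^{-1/d}$. By comparing volumes, $B$ contains $K$ points $\theta_y$ at mutual distances at least $\delta$. Set
$$h=\min\{1,r\delta/4\},\qquad F_y(\theta)=h\,(1-2\|\theta-\theta_y\|/\delta)_+ .$$
At most one coordinate of $F$ is non-zero at any point, so $F$ is $(r/2)$-Lipschitz. With $w=2h/\sqrt K+h^2\le3$, evaluating class $y$ at $\theta_y$ gives
$$Z\ge\frac{1+Kw}{1+w}\ge1+\frac{Kw}8\ge\Big(1+\frac{h\sqrt K}8\Big)^2 .$$
Thus, for every $d\ge2$,
$$e^{\mathcal L_1^*/2}-1\ge\tfrac1{32}\min\{\sqrt K,\,rK^{1/2-1/d}\}.\tag{3}$$

*Lower bound for $d=2$.* Put $q=\lfloor\sqrt K\rfloor$, $a=1/q$, $b=1/\max\{1,r\}$ and $\Lambda=\ln(b/a)$. If $\Lambda$ is below an absolute constant, then $\Gamma\le C$ and (3) suffices. We may therefore assume that $\Lambda$ is large, and in particular that $\Gamma^2\le5\Lambda$.

Place $k=q^2$ points $\theta_y\in B$ on a square grid of spacing $a$, and set
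$$F_y(\theta)=\frac{\kappa ra}{\sqrt\Lambda}\,\ln_+\frac b{\max\{a,\|\theta-\theta_y\|\}} .$$
A disc of radius $s\ge a$ contains at most $C(s/a)^2$ grid points. Summing over dyadic annuli around $\theta$ gives
$$\sum_y\|\nabla F_y\|^2\le C\kappa^2r^2\ \text{ a.e.},\qquad\|F\|^2\le C\kappa^2r^2b^2/\Lambda .$$
For a small absolute constant $\kappa$, the map $F$ is $(r/2)$-Lipschitz and $\|F\|\le rb/\sqrt\Lambda\le1$. Since $F_y(\theta_y)=\kappa r\sqrt{\Lambda/k}$, the family (2) satisfies
$$\sqrt Z\ge\frac{1+\kappa r\sqrt\Lambda}{1+rb/\sqrt\Lambda}\ge1+\frac{\kappa r\sqrt\Lambda}4$$
once $\Lambda\ge2/\kappa$. ∎

## Appendix B: Proof of Proposition 1

From here on, $c$ and $C$ are positive constants that depend only on $d$.

*Upper bound.* The function $\ln p_\theta(y)$ has Hessian $-I(\theta)$. It is therefore concave, and its gradient $s_y(\theta)$ is 1-Lipschitz on $B$. Let $\theta_y$ be a maximiser, and write $\hat p_y=p_{\theta_y}(y)$ and $g_y=\|s_y(\theta_y)\|$. Note that $Z-1=\sum_y(\hat p_y-p_0(y))$.

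If $g_y\le4$, concavity gives $\ln(\hat p_y/p_0(y))\le\|s_y(0)\|\le5$. These classes contribute at most
$$e^5\sum_yp_0(y)\|s_y(0)\|\le e^5r\sqrt d .$$

If $g_y>4$, then $\theta_y$ lies on the unit sphere and $s_y(\theta_y)=g_y\theta_y$. Consider the cap of unit vectors $\theta$ with $\|\theta-\theta_y\|\le g_y^{-1/2}$. On it, $\|s_y(\theta)\|\ge g_y/2$. Moreover, since $\theta_y\cdot(\theta-\theta_y)=-\|\theta-\theta_y\|^2/2$,
$$\ln p_\theta(y)\ge\ln\hat p_y-\tfrac12(g_y+1)\|\theta-\theta_y\|^2\ge\ln\hat p_y-1 .$$
Let $v_y$ be the average of $p_\theta(y)\|s_y(\theta)\|^2$ over the unit sphere, so that $\sum_yv_y\le dr^2$. The cap has relative area at least $cg_y^{-(d-1)/2}$. Together with the Fisher bound at $\theta_y$, this gives
$$\hat p_y\,g_y^{(5-d)/2}\le Cv_y,\qquad\hat p_y\,g_y^2\le r^2 .$$
For $d\le5$, the first inequality shows that these classes contribute at most $Cr^2$. For $d\ge6$, put $\alpha=4/(d-1)$. Multiplying the two inequalities with exponents $\alpha$ and $1-\alpha$ gives $\hat p_y\le Cv_y^\alpha r^{2(1-\alpha)}$. By Hölder's inequality, the contribution is at most $Cr^2K^{1-\alpha}$.

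*Lower bound.* The binary family $p_\theta(1)=1/(1+e^{-2r\theta^{(1)}})$, where $\theta^{(1)}$ is the first coordinate, satisfies the Fisher bound and has $Z=1+\tanh r$. Splitting one class into equal parts gives the same value with $K$ classes. This settles the cases where $d\le5$ or $K\le C$.

Otherwise, choose unit vectors $u_1,\dots,u_{K-1}$ at mutual distances at least $\delta=cK^{-1/(d-1)}\le1$. Give class $K$ weight one, give class $y<K$ the weight
$$W_y(\theta)=\kappa r^2\delta^4\exp\{\delta^{-2}(u_y\cdot\theta-1)\},$$
and normalise. On $B$ we have $1-u_y\cdot\theta\ge\|u_y-\theta\|^2/2$, and separation gives $\sum_y\exp\{-\|u_y-\theta\|^2/(2\delta^2)\}\le C$. Hence $\sum_{y<K}W_y\le r^2\delta^4\le1$ for a small $\kappa=\kappa(d)$.

This is a softmax family with $T_y=\delta^{-2}u_y$ and $T_K=0$. Thus $\operatorname{tr}I(\theta)\le\mathbb E_\theta\|T_Y\|^2\le r^2$. Evaluating class $y$ at $u_y$,
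$$Z\ge1-r^2\delta^4+\tfrac12(K-1)\kappa r^2\delta^4\ge1+cr^2K^{1-4/(d-1)}$$
whenever $K-1\ge4/\kappa$. ∎

## Appendix C: Proof of the upper bound in Theorem 2

Put
$$N=\lceil r\sqrt m\,\rceil,\qquad A=\prod_{j=1}^m\max\{1,tK^{1-2j/d}\}.$$
Then
$$e^\Phi\le N^dA\le2^de^\Phi,\qquad\frac t{4m}\le\frac{r^2}{N^2}\le\frac tm.\tag{4}$$
Extend $p^1,\dots,p^m\in\mathcal F(d,K,r)$ to $[-1,1]^d$ by projection onto $B$. They remain bounded away from zero and satisfy (1). Divide $[-1,1]^d$ into $N^d$ equal cubes, and let $Z(Q)$ be the sum defining $Z$ with $\theta$ restricted to one such cube $Q$. It suffices to prove
$$Z(Q)\le CA(\ln K)^{7d+1}.\tag{5}$$

Partition $Q$ dyadically, with $2^{dj}$ cells at level $j\ge0$. For $\theta\in Q$ and an index $i$, let $f_j=f_j^i$ be the distribution $p^i$ at the centre of the level-$j$ cell containing $\theta$. In particular, $f_0$ does not depend on $\theta$. By (1) and (4),
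$$\big\|\sqrt{f_j}-\sqrt{f_{j-1}}\big\|^2\le Ct4^{-j}/m .\tag{6}$$

We use a truncation along this chain, in the spirit of Ossiander [15]. Say that class $y$ *jumps at level* $j\ge1$ if $|\ln(f_j(y)/f_{j-1}(y))|>j^{-3}$. In that case,
$$\max\{f_j(y),f_{j-1}(y)\}\le Cj^6\big(\sqrt{f_j(y)}-\sqrt{f_{j-1}(y)}\big)^2 .$$
By (6), the classes that jump at level $j$ have total mass at most
$$\beta_j=Ct\,j^64^{-j}/m\tag{7}$$
under both $f_j$ and $f_{j-1}$. Define
$$a_j(y)=f_j(y)\,\mathbf 1\{y\text{ jumps at level }j\},$$
$$u_j(y)=\ln\frac{f_j(y)}{f_{j-1}(y)}\ \mathbf 1\{y\text{ jumps at no level}\le j\},\qquad u=\sum_{j\ge1}u_j .$$
Both $a_j$ and $u_j$ depend on $\theta$ only through its level-$j$ cell.

Each class jumps finitely often, because its log-ratios decay geometrically in $j$. If it never jumps, then $p^i_\theta(y)=f_0(y)e^{u(y)}$. If its last jump is at level $j$, then $p^i_\theta(y)\le e^2a_j(y)$, as $\sum_l l^{-3}<2$. In all cases,
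$$p^i_\theta\le f_0^ie^{u^i}+e^2\sum_{j\ge1}a_j^i .$$
Multiplying over $i$ and expanding,
$$Z(Q)\le\sum_{S\subseteq\{1,\dots,m\}}e^{2|S|}\,U(S^c)\,V(S),$$
where $U(\varnothing)=V(\varnothing)=1$ and
$$U(R)=\sum_{(y_i)_{i\in R}}\sup_{\theta\in Q}\prod_{i\in R}f_0^i(y_i)e^{u^i(y_i)},\qquad V(S)=\sum_{(j_i)_{i\in S}}\ \sum_{(y_i)_{i\in S}}\sup_{\theta\in Q}\prod_{i\in S}a^i_{j_i}(y_i).$$
There are at most $m^s/s!$ sets of size $s$. Lemmas 2 and 3 below therefore give $Z(Q)\le CA(\ln K)^{7d+1}\sum_sC^s/s!$, which proves (5). ∎

**Lemma 2.** *For every $R$, we have $U(R)\le C$.*

*Proof.* Let $Y_i\sim f_0^i$ be independent, so that $U(R)=\mathbb E\exp\{\sup_\theta\sum_{i\in R}u^i(Y_i)\}$.

Fix $i$ and $\theta$. The quantity $f_0(y)e^{u(y)}$ equals $p^i_\theta(y)$ if $y$ never jumps, and equals $f_{j-1}(y)$ if its first jump is at level $j$. By (7),
$$\mathbb E\,u\le\mathbb E\,e^u-1\le\sum_j\beta_j\le C/m .$$
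Wherever $u_j(y)\ne0$, we have $f_0(y)\le e^2f_{j-1}(y)$ and $|u_j(y)|\le1$. Hence $f_0u_j^2\le C(\sqrt{f_j}-\sqrt{f_{j-1}})^2$ pointwise, and (6) gives $\mathbb E\,u_j^2\le C4^{-j}/m$.

Let $M_j$ be the maximum, over the $2^{dj}$ cells of level $j$, of $\sum_{i\in R}\big(u_j^i(Y_i)-\mathbb E\,u_j^i(Y_i)\big)$. Then $U(R)\le C\,\mathbb E\exp\sum_jM_j$, and the series converges uniformly.

Put $w_j=j^{-3}/\sum_l l^{-3}$, so that $|u_j|/w_j\le2$. Independence and the inequality $e^x\le1+x+2x^2$ for $|x|\le2$ give
$$\mathbb E\,e^{M_j/w_j}\le2^{dj}\exp\{Cj^64^{-j}\}.$$
By Hölder's inequality, $\mathbb E\exp\sum_jM_j\le\prod_j(\mathbb E\,e^{M_j/w_j})^{w_j}$. This is at most $C$, because $\sum_jjw_j<\infty$. ∎

**Lemma 3.** *If $|S|=s\ge1$, then $V(S)\le(C/m)^sA(\ln K)^{7d+1}$.*

*Proof.* Fix the levels $(j_i)_{i\in S}$, list them as $l_1\ge\dots\ge l_s$, and set $l_{s+1}=0$.

Take $1\le k\le s+1$. Bound the factors of levels $l_1,\dots,l_{k-1}$ pointwise by (7), so that summing over their classes costs $K^{k-1}$. The remaining factors depend only on the level-$l_k$ cell. Replace their supremum by a sum over the $2^{dl_k}$ cells, and then sum over their classes using (7). After optimising over $k$, the chosen levels contribute to $V(S)$ at most
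$$W\prod_{i=1}^s\beta_{l_i},\qquad W=\min_{1\le k\le s+1}K^{k-1}2^{dl_k}.\tag{8}$$
With $s'=\min\{s,d\}$, we claim that
$$P:=W\prod_{i=1}^{s'}\big(t4^{-l_i}\big)\le\min\{A,\ K^d2^{-l_1}\}.\tag{9}$$

Write $W=K^T$. Then $0<T\le s$, and the definition of $W$ gives $4^{-l_i}\le K^{-2(T-i+1)/d}$ for every $i\le s$.

If $T\le d$, let $q=\lceil T\rceil\le s'$. All factors $t4^{-l_i}$ are at most one, so keeping the first $q$ of them yields
$$P\le t^qK^{\,T-\frac2d\sum_{i\le q}(T-i+1)} .$$
The exponent is affine in $T\in[q-1,q]$. Its values at the endpoints are $\sum_{j\le q-1}(1-2j/d)$ and $\sum_{j\le q}(1-2j/d)$. As $t\le1$ and $q\le m$, it follows that $P\le A$. If $T>d$, then $s'=d$, and keeping all $d$ factors gives $P\le K^{d-1-T}\le A$.

For the second bound in (9), note that $W\le K^d$ if $s\le d$. If $s>d$, then $W\le K^{d-1}2^{dl_d}\le K^d\prod_{i\le d}2^{l_i}$. This proves (9).

It remains to sum (8) over the levels. The positions of the $s'$ largest levels can be chosen in at most $s^d\le C^s$ ways. Given $l_1=l$, the levels $l_2,\dots,l_{s'}$ have at most $l^{d-1}$ joint values, and $\prod_{i\le s'}l_i^6\le l^{6d}$. Each remaining level is summed freely, using $\sum_j\beta_j\le C/m$. Hence
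$$V(S)\le(C/m)^s\sum_{l\ge1}l^{7d}\min\{A,K^d2^{-l}\}.$$
The terms with $l\le2d\log_2K$ sum to at most $CA(\ln K)^{7d+1}$. For the others, $K^d2^{-l}\le2^{-l/2}$, so they sum to at most $C$. ∎

## Appendix D: Proof of the lower bound in Theorem 2

We keep $N$ and $A$ from Appendix C. The indices $j\le m$ with $tK^{1-2j/d}>1$ form a possibly empty initial segment $1,\dots,J$, with $J<d/2$. Let
$$b=\big\lfloor((K-d-1)/d)^{1/d}\big\rfloor ,$$
so that $b\ge1$ and $b\ge cK^{1/d}$.

*The model.* For $0\le j\le J$, tile $\mathbb R^d$ by the standard grid of cubes of side $\ell_j=d^{-1/2}N^{-1}b^{-j}$. Colour each tile of level $j\ge1$ by its integer index vector modulo $b$. The $b^d$ tiles inside a tile of the previous level then have distinct colours. Let $\delta_j(\theta)$ be the distance from $\theta$ to the boundary of its level-$j$ tile. The model has three kinds of classes:

1. For each $1\le j\le J$ and each colour, a *level-$j$ class*. It has probability $\kappa^2r^2\delta_j(\theta)^2$ if the level-$j$ tile of $\theta$ has that colour, and zero otherwise.
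2. For each coordinate $\theta^{(k)}$, a class of probability $(1+\kappa r\theta^{(k)})/(4d)$.
3. One class that takes the remaining probability.

This uses $Jb^d+d+1\le K$ classes.

At each level, at most one class has non-zero probability, and its square root vanishes on the tile boundaries. The vector $F$ of square roots of the probabilities in items 1 and 2 is therefore $C\kappa r$-Lipschitz. For small $\kappa$ we have $\|F\|^2\le1/2$, and on this range $\sqrt{1-\|F\|^2}$ is a 1-Lipschitz function of $F$. So the family is admissible for a small $\kappa=\kappa(d)$. We use it for all $m$ labels.

*Observing the colours.* The cube $Q=[0,d^{-1/2}]^d\subseteq B$ is a union of tiles at each level. Let $Q'$ be the set of $\theta\in Q$ with $\delta_j(\theta)\ge\ell_j/(4d^2)$ for all $1\le j\le J$. Each level removes at most a fraction $1/(2d)$ of $Q$, so $\operatorname{vol}Q'\ge c$. By (4), for $\theta\in Q'$ each label is a level-$j$ class with probability at least $ctb^{-2j}/m$.

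Split the labels into $\min\{m,d\}\ge J$ blocks, each of size at least $m/(2d)$. For $\theta\in Q'$, block $j$ contains a level-$j$ class with probability at least $ctb^{-2j}$. These $J$ events are independent.

*A coarse estimate.* We construct an estimate $\tilde\theta$, independent of the first $J$ blocks, such that $\|\tilde\theta-\theta\|\le C_1/N$ with probability at least $1/2$, where $C_1=C_1(d)$. If $mr^2\le d$, then $N\le\lceil\sqrt d\rceil$ and $\tilde\theta=0$ suffices. Otherwise $m>d$, and block $d$ is unused. The frequencies in that block of the classes in item 2 give an unbiased estimate with mean squared error at most $C/(mr^2)\le 4C/N^2$. Chebyshev's inequality gives the claim.

*From estimation to leakage.* Define a set $\mathcal D(y^m)\subseteq Q$ as follows. It is empty if some block $j\le J$ contains no level-$j$ class. Otherwise, it consists of the points within $C_1/N$ of $\tilde\theta$ whose level-$j$ colour matches the first level-$j$ class in block $j$, for every $1\le j\le J$.

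A ball of radius $C_1/N$ meets at most $C$ tiles of level zero, and within each of them the colours determine one tile of level $J$. Hence $\operatorname{vol}\mathcal D(y^m)\le CN^{-d}b^{-dJ}$. The standard comparison between leakage and the probability of successful estimation (see, e.g., [16]) now gives
$$c\prod_{j=1}^Jtb^{-2j}\le\int_{Q'}\mathbb P_\theta\{\theta\in\mathcal D(Y^m)\}\,d\theta\le\sum_{y^m}\operatorname{vol}\mathcal D(y^m)\,\max_{\theta\in B}\prod_{i=1}^mp_\theta(y_i)\le CN^{-d}b^{-dJ}Z .$$
Therefore $Z\ge cN^d\prod_{j\le J}tb^{d-2j}\ge cN^dA$. By (4) and Lemma 1, $\mathcal L_m^*\ge\Phi-C_d$. ∎

## References

[1] Y. M. Shtar'kov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[2] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[3] J. Takeuchi and A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," arXiv:2406.17929.

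[4] F. E. Rosas, P. A. M. Mediano, and M. Gastpar, "Learning, compression, and leakage: Minimising classification error via meta-universal compression principles," arXiv:2010.07382.

[5] Y. Fogel and M. Feder, "Universal learning of individual data," in *Proc. IEEE ISIT*, 2019.

[6] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] W. Górecki, X. Lu, C. Macchiavello, and L. Maccone, "Mutual information bounded by Fisher information," arXiv:2403.10248.

[8] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors," in *Proc. IEEE ISIT*, 2019.

[9] P. Grünwald and P. Harremoës, "Regret and Jeffreys integrals in exp. families," arXiv:0903.5399.

[10] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Mach. Learn.*, vol. 43, 2001.

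[11] Z. Jia, Y. Polyanskiy, and A. Rakhlin, "On the minimax regret of sequential probability assignment via square-root entropy," arXiv:2503.17823.

[12] M. Talagrand, "Sample boundedness of stochastic processes under increment conditions," *Ann. Probab.*, vol. 18, 1990.

[13] H. Brezis and T. Gallouet, "Nonlinear Schrödinger evolution equations," *Nonlinear Anal.*, vol. 4, 1980.

[14] J. Moser, "A sharp form of an inequality by N. Trudinger," *Indiana Univ. Math. J.*, vol. 20, 1971.

[15] M. Ossiander, "A central limit theorem under metric entropy with $L_2$ bracketing," *Ann. Probab.*, vol. 15, 1987.

[16] A. R. Esposito, A. Vandenbroucque, and M. Gastpar, "Lower bounds on the Bayesian risk via information measures," arXiv:2303.12497.
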